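\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bl}{\boldsymbol{\ell}}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\tr}{tr}

\title{Singularity of polynomials in random sign matrices -- an exponential bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a fixed nonzero noncommutative polynomial in independent random symmetric $\pm1$ matrices of large order $n$ is singular with probability at most $e^{-cn}$, unless $n$ is odd and the polynomial is singular on all symmetric matrices of that order. For matrices with independent $\pm1$ entries there is no exception. The proof counts kernel vectors modulo an exponentially large prime. It also shows that the kernel of one random symmetric $\pm1$ matrix has expected size $2+o(1)$ modulo every odd prime $q\le e^{cn}$.
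\end{abstract}

\section{Introduction}

A \emph{random sign matrix} is an $n\times n$ matrix drawn uniformly either from all $\pm1$ matrices or from the symmetric ones. We call these the \emph{unrestricted} and the \emph{symmetric} type. Let $M_1,\dots,M_k$ be independent random sign matrices, each of a prescribed type. Let $P$ be a fixed complex polynomial in noncommuting variables $x_1,\dots,x_k$, or more generally a square matrix of such polynomials. We study
$$p_P(n)=\Pr[P(M_1,\dots,M_k)\textrm{ is singular}].$$

The case $P=x_1$ is classical. For the unrestricted type, Kahn, Koml\'os and Szemer\'edi \cite{KKS} gave the first exponential bound, and Tikhomirov \cite{Tik} found the sharp rate. For the symmetric type, Costello, Tao and Vu \cite{CTV} showed that the probability tends to zero, and Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} showed that it is exponentially small. See \cite{LYY} for extensions, and the preprint \cite{OAI} for the sharp rate.

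Much less is known for other polynomials. Already in the anticommutator $M_1M_2+M_2M_1$, every row depends on all the random entries. Free probability shows that a nonzero polynomial typically has corank $o(n)$ \cite{SS,MSY}, and the shifts $P-z$ have been studied in connection with the Brown measure \cite{CGH,Han}. We are not aware of an earlier exponential bound even for the anticommutator.

Our starting point is a note of Ferber \cite{Fer} on a single symmetric matrix. He used Fourier analysis to show that its kernel modulo a prime $q\approx n^{1/2}/\log^Cn$ has expected size at most $2+o(1)$, so that it is singular with probability $O(1/q)$. He remarked that new ideas seemed necessary to reach an exponential bound in this way. We show that the count can be carried out for exponentially large primes, and that it then applies to all polynomials.

\begin{theorem}\label{main}
Fix $P$ and the types of $M_1,\dots,M_k$. There is $c>0$ such that, for every sufficiently large $n$, either $P$ is singular on all tuples of complex $n\times n$ matrices of these types, or
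$$p_P(n)\le e^{-cn}.$$
If $P$ is a single nonzero polynomial, the first alternative can occur only when $n$ is odd and at least one of the types is symmetric.
\end{theorem}

For example, the bound holds for the anticommutator. For the commutator of two symmetric matrices it holds when $n$ is even, while for odd $n$ that matrix is skew-symmetric and always singular. In general the bound is optimal up to the value of $c$: with probability $2^{-kn}$ the first two columns agree in every $M_i$, and then every $P$ without a constant term is singular. For $P=x_1$ the theorem is known, and our constant is far from the sharp one.

For one symmetric matrix we obtain the following precise form of Ferber's count.

\begin{theorem}\label{modq}
There is an absolute constant $c>0$ with the following property. Let $M$ be a random symmetric sign matrix of order $n$, and let $q\le e^{cn}$ be an odd prime. Then $\E|\ker_{\F_q}M|=2+O(e^{-cn})$, and
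$$\Pr[q\textrm{ divides }\det M]=\big(1+O(e^{-c\sqrt n})\big)\Big(1-\prod_{l\ge1}\frac1{1+q^{-l}}\Big).$$
\end{theorem}

Ferber, Jain, Sah and Sawhney \cite{FJSS} determined the rank distribution for $q\le\exp(cn^{1/4})$; see \cite{Shen,Xiang} for more recent estimates modulo primes. The range in Theorem \ref{modq} is optimal up to $c$, since equal columns make both assertions false for $q\ge3^n$.

The proofs use several earlier ideas. As in \cite{CJMS}, we compare a symmetric matrix with an off-diagonal block of independent entries. In Ferber's Fourier sum, this reduces the count to a crude bound on the moments of the kernel size of that block. We prove this bound by the row-swapping method of \cite{KKS}, which Maples \cite{Map} used over finite fields. The observation that each swap should gain a factor exponential in the corank is due to Hunter, Kwan, Sauermann and Sawhney \cite{HKSS}, who worked over the reals.

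General polynomials need a further argument. After linearization, the constant term contributes an oscillating factor to the Fourier sum, and this factor cannot be discarded. We therefore replace the signs by uniform elements of $\F_q$ one block at a time, in the spirit of Lindeberg. Each block is chosen so that a complementary submatrix has bounded corank.

\section{Auxiliary lemmas}

Throughout, $q$ is an odd prime and $e_q(t)=e^{2\pi it/q}$. For $t\in\F_q$, let $\|t\|$ be the distance from $t/q$ to the nearest integer. For a vector or a matrix $v$, let $\|v\|^2$ be the sum of $\|t\|^2$ over its entries $t$. Then $\|v+v'\|\le\|v\|+\|v'\|$. We will often use that $\F_q^m$ has at most $q^{m^2}$ subspaces. Note also that an assumption $q\le e^{cN}$ with $c$ small forces $N$ to be large.

The \emph{free entries} of a matrix are all its entries for the unrestricted type, and those on or above the diagonal for the symmetric type. A random matrix over $\F_q$ is \emph{mixed} if its free entries are independent and each is uniform on $\{\pm1\}$ or on $\F_q$. It is \emph{uniform} if all of them are uniform on $\F_q$. Every entry $\xi$ of a mixed matrix satisfies
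\begin{equation}\label{eq:cos}
|\E\, e_q(t\xi)|\le|\cos(2\pi t/q)|\le e^{-\|2t\|^2}.
\end{equation}
If $U$ is uniform of order $N$ and $X\in\F_q^{N\times m}$ has rank $j$, a change of basis gives
\begin{equation}\label{eq:unif}
\max_B\Pr[UX=B]=\Pr[UX=0]=
\begin{cases}q^{-jN+\binom j2}&\textrm{(symmetric type)},\\ q^{-jN}&\textrm{(unrestricted type)}.\end{cases}
\end{equation}

We begin with a standard fact that goes back to Odlyzko \cite{Odl}.

\begin{observation}\label{obs}
Suppose that a random vector in $\F_q^N$ has independent coordinates, none of which takes any value with probability more than $\theta$. Then it lies in a given subspace of codimension $d$ with probability at most $\theta^d$.
\end{observation}

\begin{proof}
On the subspace, some $d$ coordinates are functions of the others. Condition on the others.
\end{proof}

Our key lemma is an averaged version of the equidistribution lemma of \cite{Fer}. It holds for exponentially large $q$, and no vectors have to be excluded.

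\begin{lemma}\label{key}
There is an absolute constant $c_0>0$ such that the following holds whenever $m\ge1$ and $q^{m^2}\le e^{c_0N}$. If $M$ is a mixed matrix of order $N$ and $U$ is a uniform matrix of the same order and type, then
$$\sum_{X\in\F_q^{N\times m}}\max_B\big|\Pr[MX=B]-\Pr[UX=B]\big|\le e^{-c_0N}.$$
\end{lemma}

We prepare for its proof with four propositions. A random vector in $\F_q^N$ is \emph{$\lambda$-lazy} if its coordinates are independent, equal to $0$ with probability $1-\lambda$, and equal to each of $\pm1$ with probability $\lambda/2$. For a subspace $V\subseteq\F_q^N$, let $\rho_\lambda(V)$ be the probability that such a vector is orthogonal to $V$. Put
$$\Theta_\beta(V)=\sum_{v\in V}e^{-\beta\|v\|^2},\qquad V(t)=\{v\in V:\|v\|^2\le t\},$$
and note that $V(t)+V(t)\subseteq V(4t)$. By Fourier inversion,
$$|V|\rho_\lambda(V)=\sum_{v\in V}\prod_{u=1}^N\big(1-2\lambda\sin^2(\pi v_u/q)\big).$$
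Since $4\|t\|^2\le\sin^2(\pi t/q)\le\pi^2\|t\|^2$, for $\lambda\le1/4$ we get
\begin{equation}\label{eq:theta}
\Theta_{40\lambda}(V)\le|V|\rho_\lambda(V)\le\Theta_{8\lambda}(V).
\end{equation}
We fix $\mu=1/80$ and $\nu=1/1600$. The product formula shows that $\rho_\mu(V)\le\rho_\nu(V)$.

\begin{proposition}\label{smallgain}
There is an absolute constant $\gamma<1$ such that $\Theta_1(V)\ge1.01$ implies $\Theta_1(V)\le\gamma|V|\rho_\mu(V)$.
\end{proposition}

\begin{proof}
Let $A=V(1/100)$. We claim that $\Theta_1(V)\ge1.01|A|$. If $|A|=1$ this is the assumption. Otherwise, lift $A$ to $[-q/10,q/10]^N\cap\mathbb Z^N$. Distinct sums of two lifts stay distinct modulo $q$. Hence $|V(1/25)|\ge2|A|-1\ge\frac32|A|$, and $\Theta_1(V)\ge\frac32e^{-1/25}|A|$, which proves the claim.

Thus the vectors outside $A$ carry at least a $1/101$ fraction of $\Theta_1(V)$. Each of their terms grows by a factor of at least $e^{1/200}$ when we pass to $\Theta_{1/2}(V)$. So $\Theta_{1/2}(V)\ge(1+1/20200)\Theta_1(V)$, and \eqref{eq:theta} finishes the proof.
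\end{proof}

When $V$ has large dimension, the gain is exponential in the dimension.

\begin{proposition}\label{biggain}
There is an absolute constant $c_1>0$ such that every subspace $V$ of dimension $d$ satisfies
$$\rho_\mu(V)\le2e^{-c_1d}\rho_\nu(V)+(6/q)^{d/2}.$$
\end{proposition}

\begin{proof}
We first show that every $A\subseteq\{0,\dots,q-1\}^d\subseteq\mathbb Z^d$ satisfies
\begin{equation}\label{eq:sumset}
|A+A|\ge2^{d/2}\big(|A|-2^dq^{d/2}\big).
\end{equation}
We use compressions, as in \cite{GT}. Fix a coordinate direction, and replace each fibre of $A$ in that direction by an initial segment of $\{0,1,\dots\}$ of the same size. This does not increase $|A+A|$, because $|I+J|\ge|I|+|J|-1$ for nonempty $I,J\subseteq\mathbb Z$. After finitely many such steps, $A$ is closed under decreasing a positive coordinate. Then $2x-\boldsymbol 1_J\in A+A$ for every $x\in A$ and every subset $J$ of the support of $x$, and all these points are distinct. At most $2^dq^{d/2}$ points $x$ have support smaller than $d/2$, so \eqref{eq:sumset} follows.

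Now choose $d$ coordinates onto which $V$ projects bijectively, and use them to identify $V$ with $(-q/2,q/2)^d\cap\mathbb Z^d$. Cut each axis at $\pm q/4$, which divides the cube into $3^d$ boxes. Let $\eta>0$ be a small absolute constant and let $t\le\eta d$. A point of $V(t)$ has at most $16\eta d$ coordinates outside $(-q/4,q/4)$. Therefore $V(t)$ meets at most $\sum_{j\le16\eta d}\binom dj2^j\le2^{d/4}$ boxes.

Let $A$ be the largest intersection of $V(t)$ with a box. Reduction modulo $q$ is injective on $A+A$, so $|A+A|\le|V(4t)|$. Applying \eqref{eq:sumset} to a translate of $A$, we obtain
$$|V(t)|\le2^{d/4}|A|\le2^{-d/4}|V(4t)|+(6q)^{d/2}\qquad(t\le\eta d).$$
With $\beta=1/10$, this gives
$$\sum_{v\in V(\eta d)}e^{-\beta\|v\|^2}=\int_0^\infty\beta e^{-\beta t}\,|V(\min\{t,\eta d\})|\,dt\le2^{-d/4}\Theta_{\beta/4}(V)+(6q)^{d/2}.$$
The remaining vectors contribute at most $e^{-3\beta\eta d/4}\Theta_{\beta/4}(V)$ to $\Theta_\beta(V)$. Since $\beta=8\mu$ and $\beta/4=40\nu$, we conclude by dividing by $q^d$ and using \eqref{eq:theta}.
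\end{proof}

\begin{proposition}\label{crude}
Let $H$ be an $N\times N$ matrix with independent $\mu$-lazy rows. If $q^m\le e^{cN}$ for a small enough absolute constant $c>0$, then
$$\E|\ker H|^m\le\exp\big(O(m^2\log q+\log^2N)\big).$$
\end{proposition}

\begin{proof}
If $H$ has corank $d$, then some $N-d$ rows are independent and the other $d$ lie in their span. By Observation \ref{obs}, this has probability at most $N^d(1-\mu)^{d^2}$. Multiplying by $q^{md}$ and summing over $d$ proves the proposition for $q<37$. So assume that $q\ge37$.

Let $\tau=2(1-\nu)^{N/2}$. Call a subspace $V$ of dimension $d$ \emph{rich} if
$$\rho_\mu(V)>\max\{\tau,\,2(6/q)^{d/2}\}.$$
Exposing $N-d$ spanning rows first, and using $6/q\le q^{-1/2}$, we get
\begin{equation}\label{eq:poor}
\Pr[\ker H\textrm{ has dimension $d$ and is not rich}]\le(N\tau)^d+(2N)^dq^{-d^2/4}.
\end{equation}

Now let $V$ be rich of dimension $d$. Then $\rho_\nu(V)>\tau$, and Proposition \ref{biggain} gives $\rho_\mu(V)\le4e^{-c_1d}\rho_\nu(V)$. Let $R_1,\dots,R_N$ be the rows of $H$, let $h=\lceil N/2\rceil$, and let $R_1',\dots,R_h'$ be further independent $\nu$-lazy vectors. By Observation \ref{obs}, the latter are linearly independent elements of $V^\perp$ with probability at least $(\rho_\nu(V)-\tau/2)^h\ge(\rho_\nu(V)/2)^h$. If this happens and $\ker H=V$, then they can be exchanged for some $h$ rows of $H$ without changing the row space. The discarded rows lie in $V^\perp$. Hence
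\begin{multline*}
\Pr[\ker H=V]\,(\rho_\nu(V)/2)^h\\
\le\binom Nh\rho_\mu(V)^h\Pr[R_1',\dots,R_h',R_{h+1},\dots,R_N\textrm{ span }V^\perp].
\end{multline*}
The events on the right are disjoint for different $V$. So for $d\ge d_0:=\lceil7/c_1\rceil$,
\begin{equation}\label{eq:rich}
\Pr[\ker H\textrm{ has dimension $d$ and is rich}]\le2^N(8e^{-c_1d})^h\le e^{-c_1dN/4}.
\end{equation}

Combining \eqref{eq:poor} and \eqref{eq:rich},
$$\E|\ker H|^m\le q^{md_0}+\sum_{d=d_0}^N\Big((q^me^{-c_1N/4})^d+(q^mN\tau)^d+(2Nq^m)^dq^{-d^2/4}\Big).$$
For small $c$, the first two terms in the sum add up to $O(1)$. The third is at most $\exp(\log^2(2Nq^m)/\log q)$ for every $d$, which gives the stated bound.
\end{proof}

\begin{proposition}\label{bip}
There is an absolute constant $c_2>0$ such that, if $q^{m^2}\le e^{c_2N}$, then
$$q^{-mN}\sum_{\substack{X,Y\in\F_q^{N\times m}\\ XY^T\ne0}}e^{-\|XY^T\|^2}\le e^{-c_2N}.$$
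\end{proposition}

\begin{proof}
Let $V_X$ be the column space of $X$. Summing over each row of $Y$ separately, we see that the left-hand side equals
$$\sum_X|V_X|^{-N}\big(\Theta_1(V_X)^N-1\big).$$
By Propositions \ref{smallgain} and \ref{crude}, the matrices with $\Theta_1(V_X)\ge1.01$ contribute at most
$$\gamma^N\sum_X\rho_\mu(V_X)^N=\gamma^N\,\E|\ker H|^m\le\gamma^N\exp\big(O(m^2\log q+\log^2N)\big).$$

For the other matrices, $\Theta_1(V_X)^N-1\le N(1.01)^N(\Theta_1(V_X)-1)$. Group them by the span $W\subseteq\F_q^m$ of their rows $x_1,\dots,x_N$. Then $|V_X|=|W|$, and
$$\Theta_1(V_X)-1=\sum_{\phi\in W^*\setminus\{0\}}\prod_{u=1}^Ne^{-\|\phi(x_u)\|^2}.$$
At least a third of all $t\in\F_q$ have $\|t\|\ge1/4$, so $q^{-1}\sum_te^{-\|t\|^2}\le0.98$. Thus the average of the right-hand side over $W^N$ is at most $q^m(0.98)^N$. These matrices therefore contribute at most $Nq^{m^2+m}(0.99)^N$. For small $c_2$, the two contributions add up to at most $e^{-c_2N}$.
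\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
By Fourier inversion,
$$\Pr[MX=B]=q^{-mN}\sum_{Y\in\F_q^{N\times m}}e_q(-\tr Y^TB)\,\E\,e_q(\tr Y^TMX),$$
and likewise for $U$. Here $\tr Y^TMX=\sum_{u,v}M_{uv}\,y_u\cdot x_v$ is a linear form in the free entries, where $x_u$ and $y_u$ are the rows of $X$ and $Y$. If the form is zero, the terms for $M$ and $U$ agree. If it is nonzero, the term for $U$ vanishes. So it suffices to bound
\begin{equation}\label{eq:error}
q^{-mN}\sum|\E\,e_q(\tr Y^TMX)|,
\end{equation}
where the sum is over the pairs $(X,Y)$ with a nonzero form. For the unrestricted type, \eqref{eq:cos} and Proposition \ref{bip} do this at once.

For the symmetric type, put $z_u=(x_u,y_u)\in\F_q^{2m}$, and consider the nondegenerate symmetric bilinear form $b(z_u,z_v)=x_u\cdot y_v+y_u\cdot x_v$. The coefficient of $M_{uv}$ is $b(z_u,z_v)$ for $u<v$, and $b(z_u,z_u)/2$ for $u=v$. There are two cases.

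{\bf Case 1.} $b(z_u,z_v)\ne0$ for some $u<v$. For each of the at most $N^2$ choices of $(u,v)$, fix disjoint sets $I\ni u$ and $J\ni v$ of size $N'=\lfloor N/2\rfloor$. Apply \eqref{eq:cos} to the entries in $I\times J$, and bound all other factors by $1$. Now use Proposition \ref{bip} with parameters $N'$ and $2m$, for the matrices with rows $(x_i,y_i)$, $i\in I$, and $2(y_j,x_j)$, $j\in J$. The total contribution to \eqref{eq:error} is at most
$$N^2q^{-mN}q^{2m(N-2N')}q^{2mN'}e^{-c_2N'}\le N^2q^me^{-c_2N'}.$$

{\bf Case 2.} The $z_u$ are pairwise orthogonal, but not all isotropic. The non-isotropic ones are linearly independent, so there are at most $2m$ of them. The others span a totally isotropic subspace that is orthogonal to a non-isotropic vector. Its dimension is at most $m-1$, since a totally isotropic subspace of dimension $m$ is its own orthogonal complement. The contribution to \eqref{eq:error} is therefore at most
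$$q^{-mN}(Nq^{2m})^{2m}q^{4m^2}q^{(m-1)N}=N^{2m}q^{8m^2-N}.$$

Since $m\le\sqrt N$, the two contributions add up to at most $e^{-c_0N}$ when $c_0$ is small enough.
\end{proof}

\section{Proof of Theorem \ref{modq}}

By \eqref{eq:unif}, a uniform symmetric matrix has expected kernel size $2-q^{-n}$. So the first assertion follows from Lemma \ref{key} with $m=1$.

For the second, let $d=\corank M$. The Gaussian binomial coefficient $\binom di_q$ counts the $i$-dimensional subspaces of $\ker M$. For $d\ge1$, induction on $j$ gives
$$\sum_{i=0}^j(-1)^iq^{\binom i2}\binom di_q=(-1)^jq^{\binom{j+1}2}\binom{d-1}j_q,$$
while for $d=0$ the left-hand side is $1$. Hence $\Pr[d=0]$ lies between the expectations of any two consecutive sums of this form.

Let $m=\lfloor\sqrt{c_0n/\log q}\rfloor$. For $i\le m$, Lemma \ref{key} and \eqref{eq:unif} give
$$q^{\binom i2}\,\E\binom di_q=\frac{q^{\binom i2}}{|GL_i(\F_q)|}\sum_{\substack{X\in\F_q^{n\times i}\\ \textrm{of rank }i}}\Pr[MX=0]=\frac{q^{-i}}{\prod_{l=1}^i(1-q^{-l})}+O(e^{-c_0n}).$$
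By Euler's identity, the alternating sum of the main terms over all $i\ge0$ is $\prod_{l\ge1}(1+q^{-l})^{-1}$. So $\Pr[d=0]$ differs from this product by $O(q^{-m}+ne^{-c_0n})$. For small $c$, the error is $O(q^{-1}e^{-c\sqrt n})$. As the product is at most $1-1/(q+1)$, the theorem follows. \qed

\section{Proof of Theorem \ref{main}}

A \emph{pencil} of size $r$ over a field $\F$ is an expression $L=A_0+A_1x_1+\dots+A_kx_k$ with $A_i\in\F^{r\times r}$. For a tuple $\bM$ of $n\times n$ matrices $M_i=(m^i_{uv})$, the matrix $L(\bM)$ acts on vectors $\ba=(a_1,\dots,a_n)\in(\F^r)^n$ by
$$(L(\bM)\ba)_u=A_0a_u+\sum_{i=1}^k\sum_{v=1}^nm^i_{uv}A_ia_v.$$
We refer to the indices $u\in[n]$ as \emph{sites}.

Call $L$ \emph{irreducible} if $A_1,\dots,A_k$ are not all zero, and there are no nonzero subspaces $W,W'\subseteq\F^r$ with $\dim W+\dim W'\ge r$ and $W'\perp A_iW$ for all $0\le i\le k$. This notion is invariant under transposition. An irreducible pencil has two properties:
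\begin{itemize}
\item[(I1)] $\dim(A_0W+\dots+A_kW)>\dim W$ whenever $0\ne W\ne\F^r$;
\item[(I2)] for every nonzero $g\in\F^r$ there is $i\ge1$ with $A_ig\ne0$.
\end{itemize}
For (I1), take $W'$ to be the orthogonal complement of the sum. Property (I2) is clear for $r=1$, and for $r\ge2$ take $W=\langle g\rangle$ and $W'=(A_0g)^\perp$.

Let $\mathcal S(L)$ be the space of all $S\in\F^{r\times r}$ such that $SA_0,\dots,SA_k$ are skew-symmetric and $SA_i=0$ for each $i$ of unrestricted type. We will deduce the theorem from the following lemma.

\begin{lemma}\label{pencil}
For all $r,k$ there are $c,C>0$ such that the following holds for all primes $C\le q\le e^{cn}$. If $L$ is an irreducible pencil of size $r$ over $\F_q$, and $\bM$ consists of independent random sign matrices of order $n$, then
$$\Pr[\corank L(\bM)\ge j]\le n^C|\mathcal S(L)|\,q^{-j}\qquad(j=1,2).$$
\end{lemma}

Until this lemma is proved, $L$ and $q$ are as in its statement, with $c$ small and $C$ large in terms of $r$ and $k$. In particular $n$ is large. We write $K=|\ker L(\bM)|$, and first consider uniform matrices.

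\begin{proposition}\label{uniform}
If $M_1,\dots,M_k$ are independent and uniform, then $\E[K]\le|\mathcal S(L)|+2$.
\end{proposition}

\begin{proof}
Group the vectors $\ba$ by the span $W$ of $a_1,\dots,a_n$, and let $w=\dim W$. The zero vector contributes $1$.

{\bf Case 1.} $0<w<r$. Put $W_1=A_1W+\dots+A_kW$. If $L(\bM)\ba=0$, then $A_0W\subseteq W_1$, so $\dim W_1\ge w+1$ by (I1). Choose a set $J$ of $w$ sites that carry a basis of $W$, and condition on all free entries except the $m^i_{uv}$ with $u\notin J$ and $v\in J$. The vectors $(L(\bM)\ba)_u$, $u\notin J$, are then independent and uniform on cosets of $W_1$. So each $W$ contributes at most $q^{wn-(w+1)(n-w)}$, and the total is at most $q^{2r^2-n}$.

{\bf Case 2.} $w=r$. We have
$$\Pr[L(\bM)\ba=0]=q^{-rn}\sum_{\bl\in(\F_q^r)^n}\E\,e_q(\bl^TL(\bM)\ba).$$
A term vanishes unless $\bl^TL(\bM)\ba$ is constant as a function of the free entries. For either type, constancy implies
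$$\ell_u^TA_ia_v+\ell_v^TA_ia_u=0\qquad\textrm{for all $u,v$ and all }i\ge1.$$
If $\sum_uc_ua_u=0$, it follows that $(\sum_uc_u\ell_u)^TA_i=0$ for all $i\ge1$. By (I2) for the transpose, $\sum_uc_u\ell_u=0$. Hence $\ell_u=S^Ta_u$ for a unique matrix $S$.

Constancy now says precisely that, for $i\ge1$, the matrix $SA_i$ is skew-symmetric for the symmetric type and zero for the unrestricted type. This condition does not involve $\ba$. The vectors with $w<r$ form a fraction at most $q^{r-n}$ of all vectors. So, up to an error of $q^{r^2+r-n}$, this case contributes
$$\sum_S\Big(q^{-r}\sum_{g\in\F_q^r}e_q(g^TSA_0g)\Big)^n,$$
where $S$ runs over the matrices satisfying the condition. The normalized Gauss sum equals $1$ if $S\in\mathcal S(L)$, and has absolute value at most $q^{-1/2}$ otherwise.

Altogether, $\E[K]=1+|\mathcal S(L)|+o(1)$.
\end{proof}

Next we need a weak anticoncentration bound for determinants of bounded size. Its proof uses decoupling, as in \cite{CTV}.

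\begin{proposition}\label{LO}
Let $Z=Z_0+\sum_{v\ge1}\xi_vZ_v$ be a finite sum, where $Z_v\in\F_q^{s\times s}$ and the $\xi_v$ are independent, each uniform on $\{\pm1\}$ or on $\F_q$. Suppose that for all nonzero $y,z\in\F_q^s$ there are more than $R$ indices $v\ge1$ with $y^TZ_vz\ne0$. If $q$ and $R$ are large in terms of $s$, then $\Pr[\det Z=0]\le1/10$.
\end{proposition}

\begin{proof}
Let $D=s^2$. Choose a subspace $E\subseteq\F_q^{s\times s}$ of least dimension that contains all but at most $(D-\dim E)R/D$ of the $Z_v$, $v\ge1$. Every proper subspace of $E$ misses more than $R/D$ of those $Z_v$ that lie in $E$. Hence these contain at least $R/D^2$ disjoint bases of $E$. Condition on the $\xi_v$ with $Z_v\notin E$, and absorb their terms into $Z_0$.

At most $R$ indices were removed, so the assumption gives $Ez=\F_q^s$ for every $z\ne0$. By a union bound over $z$, a uniform element of $Z_0+E$ is singular with probability less than $1$. Thus $f(Y)=\det(Z_0+Y)$ is a nonzero polynomial on $E$, of some degree $d\le s$. We may assume that $d\ge1$.

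Divide the remaining indices into $d$ groups, each containing at least $b=\lfloor R/s^5\rfloor$ of the bases. Let $Y_j$ be the sum of $\xi_vZ_v$ over the $j$th group. By \eqref{eq:cos} and H\"older's inequality, a nonzero linear functional on $E$ takes any given value at $Y_j$ with probability at most
$$q^{-1}\sum_{t\in\F_q}e^{-b\|t\|^2}\le\theta:=1/q+\sqrt{\pi/b}.$$
The $d$th difference of $f$ is a multilinear form $F$ in the increments, and $F\ne0$ because $q>d$. Let $Y_j'$ be independent copies of the $Y_j$. Applying the Cauchy--Schwarz inequality $d$ times, and then exposing one argument of $F$ at a time, we get
$$\Pr[f(Y_1+\dots+Y_d)=0]^{2^d}\le\Pr[F(Y_1-Y_1',\dots,Y_d-Y_d')=0]\le d\theta.$$
This suffices when $q$ and $R$ are large.
\end{proof}

For the next two propositions, $M_1,\dots,M_k$ are arbitrary independent mixed matrices, and we assume that $A_1$ has rank $s\ge1$. Multiplying $L$ on both sides by invertible matrices changes neither irreducibility nor $K$, so we take $A_1=\mathrm{diag}(I_s,0)$. Write $\bar g$ for the first $s$ coordinates of $g\in\F_q^r$.

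Let $L_t$ be the square matrix obtained from $L(\bM)$ by deleting the first $s$ rows and the first $s$ columns at each of the sites $1,\dots,t$, and let $\kappa_t=\corank L_t$. Note that $L_t$ involves $m^1_{uv}$ only for $u,v>t$. We regard its kernel vectors as elements of $(\F_q^r)^n$ by inserting zeros. Call $\ba$ \emph{spread} if every proper subspace of $\F_q^r$ misses $a_u$ for more than $\sqrt n$ sites $u$. Finally, put
$$T=\lfloor n/(8r)\rfloor,\qquad\delta=1/(20r).$$

\begin{proposition}\label{spread}
With probability at least $1-2^{-\delta n/2}$, both of the following hold.
\begin{itemize}
\item[(a)] For all $t\le2T$, every nonzero vector in the right or left kernel of $L_t$ is spread.
\item[(b)] $\kappa_{2T}\le\delta n$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix two subspaces $\mathcal A,\mathcal B\subseteq(\F_q^r)^n$, each a product of one subspace per site. Let $\mathcal K\subseteq\mathcal A$ and $\mathcal K'\subseteq\mathcal B$ be the right and left kernels of the form $\bl^TL(\bM)\ba$ on $\mathcal B\times\mathcal A$. For $g\in\F_q^r$, let $d(g)$ be the rank on $\mathcal K'$ of the linear map
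$$\pi_g:\bl\mapsto(\ell_v^TA_ig)_{1\le i\le k,\ v\in[n]}.$$
We claim that, except with probability $nq^r2^{r-\delta n}$,
\begin{equation}\label{eq:claim}
d(a_u)\le\delta n\qquad\textrm{for all }\ba\in\mathcal K\textrm{ and all sites }u.
\end{equation}

Indeed, fix $u$ and $g$. Let $\mathcal K_u'$ consist of those $\bl\in\mathcal B$ with $\ell_u=0$ that satisfy $\bl^TL(\bM)\ba=0$ for all $\ba\in\mathcal A$ with $a_u=0$. This space does not depend on row $u$ or column $u$ of any $M_i$. It contains a subspace of $\mathcal K'$ of codimension at most $r$. So if $d(g)>\delta n$, then $\dim\pi_g(\mathcal K_u')>\delta n-r$. On the other hand, if some $\ba\in\mathcal K$ has $a_u=g$, then
$$\sum_{i=1}^k\sum_{v\ne u}m^i_{vu}\,\ell_v^TA_ig=0\qquad\textrm{for all }\bl\in\mathcal K_u'.$$
By Observation \ref{obs}, the last two conclusions hold together with probability at most $2^{r-\delta n}$. A union bound over $u$ and $g$ proves the claim.

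For (a), let $\mathcal B=\{\bl:\ell_u=0\textrm{ for }u\le2T\}$. For each subspace $W\subseteq\F_q^r$ and each set $J$ of at most $\sqrt n$ sites, let $\mathcal A=\{\ba:a_u\in W\textrm{ for }u\notin J\}$. We assume \eqref{eq:claim} for all these pairs, both for $L(\bM)$ and for its transpose, and also for the pair that defines $L_{2T}$. There are $q^{r^2}e^{o(n)}$ conditions at most, so for small $c$ they all hold with the required probability.

Suppose that a nonzero $\ba\in\ker L_t$ is not spread. Then for some $J$ as above, the $a_u$ with $u\notin J$ span a subspace $W$ of dimension $w<r$. For the corresponding pair we have $\ba\in\mathcal K$, and
\begin{equation}\label{eq:lower}
\dim\mathcal K'\ge\dim\mathcal B-\dim\mathcal A\ge(r-w)n-2rT-r\sqrt n.
\end{equation}
We will show that
\begin{equation}\label{eq:upper}
\dim\mathcal K'\le(r-w-1)n+r\delta n,
\end{equation}
which contradicts \eqref{eq:lower}.

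If $w=0$, take any $g=a_u\ne0$. By (I2), the kernel of $\pi_g$ has dimension at most $(r-1)n$, so \eqref{eq:claim} gives \eqref{eq:upper}. If $w>0$, apply \eqref{eq:claim} to a basis of $W$ chosen from the $a_u$. It shows that, on a subspace of $\mathcal K'$ of codimension at most $r\delta n$, we have $\ell_v\perp A_iW$ for all $v$ and all $i\ge1$. Testing such an $\bl$ against vectors of $W^n$ supported on one site gives $\ell_v\perp A_0W$ as well. Now (I1) gives \eqref{eq:upper}. The same argument for the transpose treats the left kernel, and (a) follows.

For (b), use the pair that defines $L_{2T}$. If $\kappa_{2T}>0$, take $\ba\in\mathcal K$ and a site $u$ with $g=a_u\ne0$. By (I2), no spread vector lies in the kernel of $\pi_g$. So $\pi_g$ is injective on $\mathcal K'$ by (a), and $\kappa_{2T}=d(g)\le\delta n$.
\end{proof}

\begin{proposition}\label{minor}
With probability at least $1-2^{-\delta n/2}-e^{-T/200}$, there is $t$ with $T<t\le2T$ and $\kappa_t<s$.
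\end{proposition}

\begin{proof}
Expose $M_2,\dots,M_k$ and the entries $m^1_{uv}$ with $u,v>2T$. Then, for $t=2T,\dots,T+1$ in turn, expose the entries $m^1_{tv}$ and $m^1_{vt}$ with $v\ge t$. This step borders $L_t$ with $s$ rows and $s$ columns to give $L_{t-1}$, so $\kappa_{t-1}\le\kappa_t+s$.

Call the step \emph{active} if $\kappa_t\ge s$ and all nonzero right and left kernel vectors of $L_t$ are spread. This is decided before the step is taken. In an active step, fix an $s$-dimensional subspace of $\ker L_t$. The new rows map it to $\F_q^s$ by
$$\ba\mapsto\psi(\ba)+\sum_{v>t}m^1_{tv}\,\bar a_v,$$
where the linear map $\psi$ is already known. Every nonzero $\ba$ in the subspace is spread and has $\bar a_v=0$ for $v\le t$. So Proposition \ref{LO} applies with $R=\sqrt n$, and the map is onto with probability at least $9/10$. The same is true of the new columns acting on the left kernel. If both maps are onto, the rank grows by $2s$, and $\kappa_{t-1}=\kappa_t-s$.

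Thus, given the past, a step is active and has $\kappa_{t-1}\ne\kappa_t-s$ with probability at most $1/5$. By the Azuma--Hoeffding inequality, there are at most $T/4$ such steps, except with probability $e^{-T/200}$. Assume this and the conclusion of Proposition \ref{spread}. If no $t$ had $\kappa_t<s$, then every step would be active, and we would get $\kappa_T\le\delta n-sT/2<0$.
\end{proof}

We can now replace the signs by uniform entries.

\begin{proof}[Proof of Lemma \ref{pencil}]
Let $\Lambda=q^{8r^2}$. For a tuple $\bM$ of independent mixed matrices, put
$$\Phi(\bM)=\E[\min\{K,\Lambda\}]\ge1.$$
Suppose that $A_1\ne0$, and normalize it as above. Let $\bM^{(t)}$ be obtained from $\bM$ by replacing the top left $t\times t$ block $M'$ of $M_1$ with an independent uniform matrix $U$ of the same type. We claim that
\begin{equation}\label{eq:step}
\Phi(\bM)\le n\max_{T<t\le2T}\Phi(\bM^{(t)}).
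\end{equation}

Fix such a $t$, and condition on all entries outside $M'$. They determine $L_t$; suppose that $\kappa_t<s$. For a vector $\ba$, let $X\in\F_q^{t\times s}$ have rows $\bar a_1,\dots,\bar a_t$. Split the system $L(\bM)\ba=0$ into two parts. The rows that survive in $L_t$ do not involve $M'$, and for each $X$ they have at most $q^{\kappa_t}\le q^r$ solutions $\ba$. The deleted rows say that $M'X=B(\ba)$, where $B(\ba)$ does not involve $M'$. So Lemma \ref{key} gives, for small $c$,
$$\E_{M'}[K]\le\E_U[K]+q^re^{-c_0t}\le\E_U[K]+1.$$
Applying the same description to pairs of kernel vectors, grouping the matrices $X$ by their row span and using \eqref{eq:unif}, we also get
$$\E_U[K^2]\le q^{2r}\sum_{X\in\F_q^{t\times2s}}\Pr[UX=0]\le q^{2r}q^{4r^2}q^{2r^2}\le\Lambda.$$
Since $K\le\min\{K,\Lambda\}+K^2/\Lambda$, it follows that
$$\E_{M'}[\min\{K,\Lambda\}]\le\E_U[\min\{K,\Lambda\}]+2.$$
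Now average over the conditioning, sum over $t$, and use Proposition \ref{minor}:
$$\Phi(\bM)\le\Lambda\big(2^{-\delta n/2}+e^{-T/200}\big)+\sum_{T<t\le2T}\big(\Phi(\bM^{(t)})+2\big).$$
For small $c$ the first term is at most $1$. As $3T+1\le n$, this proves \eqref{eq:step}.

The same inequality holds for any $M_i$ with $A_i\ne0$, and for any ordering of the sites. Partition the sites into $O(r)$ parts of size at most $T/2$. For each such $i$ and each pair of parts in turn, list these two parts first and apply \eqref{eq:step} to the current tuple. The new tuple is again mixed, and entries that were uniform stay uniform. After $O(kr^2)$ steps, every matrix that occurs in $L$ is uniform. By Proposition \ref{uniform}, the original tuple therefore has $\Phi(\bM)\le n^C|\mathcal S(L)|$. Since $q^2\le\Lambda$, Markov's inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
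We first reduce to irreducible pencils, starting with Higman's linearization \cite{Hig}. Suppose that $P=P'+fg\,e_je_l^T$, where $fg$ is a term of degree at least two in the entry $(j,l)$, and $f,g$ have positive degree. Replace $P$ by
$$\begin{pmatrix}P'&-fe_j\\ g\,e_l^T&1\end{pmatrix}.$$
By the Schur complement formula, this does not change the determinant of any evaluation. After finitely many steps we reach a pencil.

If a nonconstant pencil is not irreducible, then its size $r$ is at least $2$, and we may shrink $W$ and $W'$ to nonzero subspaces whose dimensions add up to $r$. In suitable bases the pencil is then block triangular, with two smaller square blocks on the diagonal. By induction, there are $\alpha\in\mathbb C$ and irreducible complex pencils $L^{(1)},\dots,L^{(h)}$ such that
\begin{equation}\label{eq:factor}
\det P(\bM)=\alpha^n\prod_{j=1}^h\det L^{(j)}(\bM)
\end{equation}
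for all $n$ and all tuples $\bM$ of complex $n\times n$ matrices. If $\alpha=0$, the first alternative holds. So assume that $\alpha\ne0$, and let $L$ be one of the factors, of size $r$.

Every nonzero $S\in\mathcal S(L)$ is invertible. Otherwise, since $SA_i=-A_i^TS^T$, the spaces $W=\ker S^T$ and $W'=\mathrm{im}\,S^T$ would contradict irreducibility. A two-dimensional space of complex square matrices contains a nonzero singular one, so $\dim\mathcal S(L)\le1$.

Next we pass to a finite field. Writing bases of $W$ and $W'$ in echelon form, we see that the absence of such subspaces amounts to the unsolvability of finitely many systems of polynomial equations. By the Nullstellensatz, for each system there is an identity expressing $1$ as a combination of its polynomials. Let $R\subseteq\mathbb C$ be the ring generated by
\begin{itemize}
\item the entries of the $A_i$ and the coefficients in these identities;
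\item the inverse of a nonzero entry of some $A_i$ with $i\ge1$;
\item the inverse of a largest nonzero minor of the linear system defining $\mathcal S(L)$.
\end{itemize}
Every homomorphism $R\to\F_q$ maps $L$ to an irreducible pencil and preserves $\dim\mathcal S(L)$. It cannot decrease the corank of $L(\bM)$ for sign matrices $\bM$.

The quotient of $R\otimes\mathbb Q$ by a maximal ideal is a number field, and $R$ maps into its ring of integers with one integer inverted. By Landau's prime ideal theorem, this field has $(1+o(1))Q/\log Q$ prime ideals with norm in $[Q,2Q]$, and all but $O(\sqrt Q)$ of them have prime norm. Hence, for all large $n$, there is a homomorphism $R\to\F_q$ with $q$ prime and $e^{cn}/2\le q\le e^{cn}$, where $c$ is the constant of Lemma \ref{pencil}.

If $\mathcal S(L)=0$, the lemma with $j=1$ shows that $L(\bM)$ is singular with probability at most $n^C/q$. If $\mathcal S(L)$ is spanned by an invertible $S$, the lemma with $j=2$ shows that $\corank L(\bM)\ge2$ with probability at most $n^C/q$. In this case $(S\otimes I_n)L(\bM)$ is skew-symmetric for every tuple of the prescribed types, so its corank has the parity of $rn$. For odd $rn$ it is always singular, and the first alternative holds. For even $rn$ it is singular with probability at most $n^C/q$. A union bound over the factors in \eqref{eq:factor} proves the first assertion, with a smaller $c$.

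Finally, let $P$ be a single nonzero pol\-y\-no\-mi\-al, which we may assume has degree $d\ge1$. Substitute for $x_i$ the weighted cyclic shift $\sum_{u\in\mathbb Z/d}t_{i,u}e_ue_{u+1}^T$. The top-degree part of $P$ becomes a diagonal matrix. Its diagonal entries are nonzero polynomials in the $t_{i,u}$, because different words give different monomials. Choosing the weights generically and then scaling them up makes $P$ invertible, so $\alpha\ne0$. Thus, for large $n$, the first alternative requires a factor with $rn$ odd and $\mathcal S(L)\ne0$. Such a factor is nonconstant and has $A_i=0$ for every $i$ of unrestricted type. Hence $n$ is odd and at least one type is symmetric.
\end{proof}

\end{document}
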